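\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Obj}{\mathcal{O}}
\newcommand{\Disc}{\mathrm{Disc}}
\newcommand{\Dsafe}{\mathrm{Disc}_{\mathrm{safe}}}
\newcommand{\Ereg}{E_{\mathrm{reg}}}
\newcommand{\Eewa}{E_{\mathrm{EWA}}}

\title{A short proof by convexity of the oracle inequality for a Hawkes network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the oracle inequality of Jaffard, Vaiter, Muzy and
Reynaud-Bouret for the algorithm HAN (Hawkes Aggregation of Neurons). The
argument controls a single random variable by convexity. It uses no union bound
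and quotes no concentration theorem. Under the original assumptions, it yields a
stochastic error that no longer contains the numbers of neurons. The same
computation gives their theorem on the limit of the weights, with a smaller error.
\end{abstract}

\section{INTRODUCTION}

A biological neuron adjusts its synapses from local information, while success in
a task is a property of the whole network. \citet{han} proved a link between the
two for a network of discrete-time Hawkes processes. In their algorithm HAN, each
output neuron runs its own expert aggregation procedure on the neurons that feed
it. Their main result (Theorem 3.3 there) is an oracle inequality: on average over
the learning phase, the neuron of the correct class leads the others by at least
the best margin that fixed weights can guarantee, up to a vanishing error.

The original proof has an algebraic part and a probabilistic part. The first
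converts the performance of the network into per-neuron quantities, applies the
regret bound, and converts back. The second applies Hoeffding's inequality to the
firing rate of every input neuron on every class and takes a union bound. It then
carries the error through three levels of averages, each compared with a
deterministic counterpart.

We show that these rates need not be estimated. The performance of a fixed weight
family is a \emph{convex combination} of normalized cumulated gains, and each
cumulated gain is a linear function of the spikes of \emph{one} input neuron. Its
Laplace transform therefore factorizes, and a bound on Laplace transforms passes
unchanged to convex combinations, however the neurons depend on each other.

\medskip\noindent\textbf{Contributions.}\\
$\bullet$ We prove the \textbf{oracle inequality} (Theorem \ref{th:oracle}) from
Jensen's and Markov's inequalities, with no auxiliary proposition. The uniform
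estimate, the union bound and the propagation of errors all disappear. As a result,
$\ln(2|I||J|/\alpha)$ becomes $\ln(1/\alpha)$ in the error, where $|I|$ and $|J|$
are the sizes of the layers and $1-\alpha$ is the confidence level.\\
$\bullet$ The same Laplace bound gives the \textbf{limit of the weights} (Theorem
\ref{th:limit}). Its stochastic error is the original one divided by the number of
connections of the output neuron.

\medskip\noindent\textbf{Related Work.}
The model and both theorems, apart from the smaller errors, are due to \citet{han}.
So are the use of a fixed weight family as comparator in the regret bound and the
relation between discrepancy and gains, which we write in one step as
\eqref{eq:identity}. Their proof is the only one we know for this statement, and it
is our point of comparison. \citet{chani} obtain related guarantees for networks
with hidden layers, where an input spike is also assumed independent of the past of
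the other input neurons. \citet{decision} study a continuous-time variant.

Our tools are classical. Handling a mixture of dependent sums through the convexity
of the exponential is an idea of \citet[Section 5]{hoeffding}, developed by
\citet{janson}. Inequality \eqref{eq:bernoulli} is the textbook symmetrization
argument \citep[Chapter 2]{wainwright}, written for a Bernoulli variable. The
Lipschitz constant of the softmax map is also known \citep[see][]{nair}. Each of
these takes a line or two and is proved where it is used.

\section{FRAMEWORK}

We recall the model of \citet{han}.

\subsection{Set-up and input layer}

A finite set $\Obj$ of natures of objects is partitioned into non-empty classes,
indexed by a set $J$ with $|J|\ge2$. The network sees a fixed sequence
$o(1),\dots,o(M)$ in $\Obj$, of which $M^j\geq 1$ terms lie in class $j$. Each
presentation lasts $N$ time steps.

Let $I$ be the set of input neurons. The spike indicator $X^i_{m,t}$ of $i\in I$ at
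step $t$ of round $m$ is a Bernoulli variable with mean $p^i_m=p^i_{o(m)}$. For each
fixed $i$, the variables $(X^i_{m,t})_{m\le M,\,t\le N}$ are independent.
\emph{Nothing is assumed about the joint law of different neurons.} We write
$\widehat p^{\,i}_m:=N^{-1}\sum_{t=1}^N X^i_{m,t}$.

\subsection{The output layer}

Each class $j$ has an output neuron, also called $j$, with a non-empty set $I^j$ of
connections. A connection from input $i$ is excitatory ($i^+$) or inhibitory
($i^-$). The weights of $j$ belong to the set $\mathcal X^j$ of probability vectors
on $I^j$.

In the linear case, named HAN Solo, all connections are excitatory and we write $i$
for $i^+$. Given the past, neuron $j$ with weights $q^j$ then spikes with
probability
\[
\sum_{i\in I^j}q^{i\to j}\sum_{s\ge1}g_+(s)X^i_{m,t-s},
\]
where $g_+$ is a finitely supported probability distribution on the delays. The
general case adds inhibition, a spontaneous activity and a Lipschitz activation
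function. Its formula will not be needed, because the weight updates depend only on
the input spikes and on the classes of the objects.

\subsection{Gains and learning rule}

If $o(m)$ lies in class $k$, set
\begin{equation}\label{eq:gain}
c^j_m:=\begin{cases}\dfrac1{M^k}&\text{if } j=k,\\[3mm]
-\dfrac1{(|J|-1)M^k}&\text{if } j\ne k,\end{cases}
\qquad\qquad
g^{i^\pm\to j}_m:=\pm M\,c^j_m\,\widehat p^{\,i}_m .
\end{equation}
These are the gains of HAN. Let $w^j_m\in\mathcal X^j$ be the weights of neuron $j$
in round $m$. The cumulated gains of a connection $l\in I^j$ and of the neuron are
\[
G^{l\to j}_m:=\sum_{m'\le m}g^{l\to j}_{m'},\qquad
G^j_m:=\sum_{m'\le m}\sum_{l\in I^j}w^{l\to j}_{m'}g^{l\to j}_{m'} .
\]
HAN starts from uniform weights and sets
$w^j_{m+1}=f\big(G^j_m,(G^{l\to j}_m)_{l\in I^j}\big)$, for an expert aggregation
algorithm $f$. One example is the exponentially weighted average (EWA), where
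$w^{l\to j}_{m+1}$ is proportional to $\exp(\eta^jG^{l\to j}_m)$.

\subsection{Feasible weight family}

In HAN Solo with constant weights $q^j$, neuron $j$ responds to an object of nature
$o$ with spiking probability $p^j_o(q^j)=\sum_{i\in I^j}q^{i\to j}p^i_o$.

\begin{definition}\label{def:safe}
The \emph{safety discrepancy} of $q=(q^j)_{j\in J}\in\prod_j\mathcal X^j$ is
\[
\Dsafe(q):=\min_{k\in J,\ o\in k,\ j\ne k}\big\{p^k_o(q^k)-p^j_o(q^j)\big\}.
\]
The family $q$ is \emph{feasible} if $\Dsafe(q)>0$. The feasible families form the
set $\mathcal Q$.
\end{definition}

The function $\Dsafe$ is continuous on the compact set $\prod_j\mathcal X^j$, so it
has a maximum on $\mathcal Q$ whenever $\mathcal Q\neq\emptyset$.

\section{THEORETICAL RESULTS}

\subsection{Average learning}

This subsection concerns HAN Solo. For weights $q_{1:M}=(q^j_m)_{j\in J,\,m\le M}$,
let $\widehat p^{\,j}_m(q^j_m):=\sum_{i\in I^j}q^{i\to j}_m\widehat p^{\,i}_m$. The
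\emph{network discrepancy} is the average lead of the correct output neuron:
\begin{equation}\label{eq:disc}
\Disc_M(q_{1:M}):=\frac1{|J|}\sum_{k\in J}\frac1{M^k}\sum_{m:\,o(m)\in k}
\Big(\widehat p^{\,k}_m(q^k_m)-\frac1{|J|-1}\sum_{j\ne k}\widehat p^{\,j}_m(q^j_m)\Big).
\end{equation}
The two assumptions are those of \citet{han}.

\begin{assumption}[Regret bound]\label{as:regret}
Whenever $f$ is run on deterministic gains lying in an interval $[a,b]$,
\[
\max_{q^j\in\mathcal X^j}\sum_{i\in I^j}q^{i\to j}G^{i\to j}_M-G^j_M
\le K(|I|,b-a)\sqrt M ,
\]
where the constant $K(|I|,b-a)$ depends only on its two arguments.
\end{assumption}

\begin{assumption}\label{as:xi}
For some $\xi>0$ not depending on $M$, every class satisfies $M^j\ge\xi M$.
\end{assumption}

\begin{theorem}[Oracle inequality]\label{th:oracle}
Under Assumptions \ref{as:regret} and \ref{as:xi}, if $\mathcal Q\ne\emptyset$ and
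$\alpha\in(0,1]$, then with probability at least $1-\alpha$,
\[
\Disc_M(w_{1:M})\ \ge\ \max_{q\in\mathcal Q}\Dsafe(q)-\Ereg(M)-E_0(N,M,\alpha),
\]
where
\[
\Ereg(M):=K\Big(|I|,\frac{|J|}{\xi(|J|-1)}\Big)\frac1{\sqrt M},
\qquad
E_0(N,M,\alpha):=\sqrt{\frac{2\ln(1/\alpha)}{\xi NM}} .
\]
\end{theorem}

The proof is in Appendix \ref{app:oracle}. Replacing $\alpha$ by $\alpha/(2|I||J|)$
gives the error $\Ereg(M)+\sqrt{2\ln(2|I||J|/\alpha)/(\xi NM)}$ with probability
greater than $1-\alpha$. This is exactly Theorem 3.3 of \citet{han}.

\subsection{Limit behavior}

We now allow the general model and take $f$ to be EWA. Let $n^k$ be the number of
natures in class $k$. The \emph{feature discrepancies} are
\[
d^{i^\pm\to j}:=\pm\Big(\frac1{n^j}\sum_{o\in j}p^i_o
-\frac1{|J|-1}\sum_{k\ne j}\frac1{n^k}\sum_{o\in k}p^i_o\Big).
\]
Let $\tilde I^j$ be the set of connections $l\in I^j$ that maximize $d^{l\to j}$,
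and let $w^j_\infty$ be the uniform distribution on $\tilde I^j$. If
$\tilde I^j=I^j$, put $\Eewa^j(M):=0$. Otherwise, let
$\gamma^j:=\max_{l\in I^j}d^{l\to j}-\max_{l\in I^j\setminus\tilde I^j}d^{l\to j}$
and
\[
\Eewa^j(M):=\max\Big\{1,\frac{|I^j|}{|\tilde I^j|}-1\Big\}\frac1{|\tilde I^j|}
\exp\Big(-\frac{\gamma^j}{|\Obj|}\sqrt{2M\ln|I^j|}\Big).
\]

\begin{theorem}\label{th:limit}
Assume that every nature appears in exactly $M/|\Obj|$ rounds, and take
$\eta^j=|\Obj|^{-1}\sqrt{2\ln(|I^j|)/M}$. Let $\alpha\in(0,1]$. With probability at
least $1-\alpha$, for all $j\in J$ and $l\in I^j$,
\[
\big|w^{l\to j}_{M+1}-w^{l\to j}_\infty\big|\le
\sqrt{\ln\Big(\frac{2|I||J|}{\alpha}\Big)\frac{\ln|I^j|}{|\Obj|N}}+\Eewa^j(M).
\]
\end{theorem}

The proof is in Appendix \ref{app:limit}. The result contains both cases of Theorem
3.4 of \citet{han}, where the square root is multiplied by $|I^j|$.

\section{A CONCRETE EXAMPLE}

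This example is not used in the proofs. It shows the kind of dependence that the
model allows, and that the convexity argument loses little.

Take two classes $A$ and $B$, each shown $M/2$ times, so that $\xi=1/2$. Take two
inputs, with $I^A=\{1\}$ and $I^B=\{2\}$. Neuron $1$ spikes with probability
$p\in(1/2,1)$ on class $A$ and $1-p$ on class $B$. Neuron $2$ is given by
$X^2_{m,t}:=1-X^1_{m,N+1-t}$. Each neuron has independent spikes. However, for
$N\ge2$ the vectors $(X^1_{m,t},X^2_{m,t})$ are not independent over $t$. Hence one
cannot prove Theorem \ref{th:oracle} by treating the time steps of the whole network
as independent.

Here there is only one weight family, and its safety discrepancy is $2p-1$. By
\eqref{eq:disc}, $\Disc_M(w_{1:M})=2S/(NM)-1$, where $S$ counts the spikes of neuron
$1$ on class $A$ and its silent steps on class $B$. The variable $S$ is binomial
with parameters $NM$ and $p$.

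Suppose that Theorem \ref{th:oracle} holds with $\kappa E_0$ in place of $E_0$, for
an absolute constant $\kappa>0$. Fix $N$ and let $M\to\infty$. With $\Phi$ the
standard normal distribution function, the central limit theorem gives
\[
\Phi\bigg(-\frac{K(2,4)\sqrt N+2\kappa\sqrt{\ln(1/\alpha)}}{2\sqrt{p(1-p)}}\bigg)\le\alpha .
\]
Since $\ln\Phi(-x)\sim-x^2/2$ as $x\to\infty$, letting $\alpha\to0$ yields
$\kappa^2\ge2p(1-p)$. Letting $p\to1/2$ then yields $\kappa\ge1/\sqrt2$. So the
constant in $E_0$ is within a factor $\sqrt2$ of the best possible.

\section{CONCLUSION}

The oracle inequality for HAN requires only a lower bound on the discrepancy of one
fixed weight family. Since synaptic weights are probability vectors, convexity
reduces this bound to a computation on a single spike train. Simultaneous control of
all the connections is used only for Theorem \ref{th:limit}, whose conclusion is
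itself simultaneous.

\appendix
\section{PROOFS}

\subsection{Proof of Theorem \ref{th:oracle}}\label{app:oracle}

Let $q\in\mathcal Q$ maximize $\Dsafe$, and let $D:=\Disc_M(q)$ be the discrepancy
obtained by using $q$ in every round. The family $q$ is deterministic, so by
\eqref{eq:disc}, $\E D$ is a weighted average of differences appearing in Definition
\ref{def:safe}. Thus $\E D\ge\Dsafe(q)$.

\medskip\noindent\textbf{Regret.}
The coefficient of $\widehat p^{\,j}_m(q^j_m)$ in \eqref{eq:disc} is $c^j_m/|J|$. By
\eqref{eq:gain}, this means that
\begin{equation}\label{eq:identity}
\Disc_M(w_{1:M})=\frac1{|J|}\sum_{j\in J}\frac{G^j_M}{M},
\qquad
D=\sum_{j\in J}\sum_{i\in I^j}\frac{q^{i\to j}}{|J|}\,\frac{G^{i\to j}_M}{M}.
\end{equation}
The gains lie in $\big[-\frac1{\xi(|J|-1)},\frac1\xi\big]$, an interval of length
$\frac{|J|}{\xi(|J|-1)}$. Applying Assumption \ref{as:regret} to each realization
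and averaging over $j$ gives $\Disc_M(w_{1:M})\ge D-\Ereg(M)$.

\medskip\noindent\textbf{Convexity.}
By \eqref{eq:identity}, $D-\E D$ is a convex combination, with deterministic
coefficients $q^{i\to j}/|J|$, of the variables
\[
Z^{i\to j}:=\sum_{m=1}^M\sum_{t=1}^N\frac{c^j_m}{N}\,(X^i_{m,t}-p^i_m).
\]
If $X,X'$ are independent Bernoulli variables with mean $p$ and $s\in\mathbb R$,
Jensen's inequality in $X'$ gives
\begin{equation}\label{eq:bernoulli}
\E e^{s(X-p)}\le\E e^{s(X-X')}=1+4p(1-p)\sinh^2(s/2)\le\cosh^2(s/2)\le e^{s^2/4}.
\end{equation}
The terms of $Z^{i\to j}$ come from one neuron, so they are independent. Moreover
$|c^j_m|\le1/(\xi M)$ and $\sum_m|c^j_m|=2$. Hence, for every $\lambda\in\mathbb R$,
\begin{equation}\label{eq:laplace}
\E e^{\lambda Z^{i\to j}}\le\exp\Big(\frac{\lambda^2}{4N}\sum_{m=1}^M(c^j_m)^2\Big)
\le\exp\Big(\frac{\lambda^2}{2\xi NM}\Big).
\end{equation}
Since $x\mapsto e^{\lambda x}$ is convex, $\E e^{\lambda(D-\E D)}$ is also at most
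the right-hand side. Markov's inequality with $\varepsilon=E_0(N,M,\alpha)$ and
$\lambda=-\xi NM\varepsilon$ gives
\begin{equation}\label{eq:tail}
\Prob(D-\E D<-\varepsilon)\le e^{\lambda\varepsilon}\,\E e^{\lambda(D-\E D)}
\le e^{-\xi NM\varepsilon^2/2}=\alpha .
\end{equation}
Outside this event,
$\Disc_M(w_{1:M})\ge D-\Ereg(M)\ge\Dsafe(q)-\varepsilon-\Ereg(M)$. \qed

\subsection{Proof of Theorem \ref{th:limit}}\label{app:limit}

Here $M^k=n^kM/|\Obj|$. So Assumption \ref{as:xi} holds with $\xi=1/|\Obj|$, and
$G^{i^\pm\to j}_M/M=d^{i^\pm\to j}\pm Z^{i\to j}$. The bound \eqref{eq:laplace}
involves only the input layer and holds for all $(i,j)\in I\times J$. Apply Markov's
inequality as in \eqref{eq:tail} to each of the $2|I||J|$ variables
$\pm Z^{i\to j}$. With probability at least $1-\alpha$,
\[
\max_{i,j}|Z^{i\to j}|\le\varepsilon:=\sqrt{\frac{2|\Obj|\ln(2|I||J|/\alpha)}{NM}} .
\]
We work on this event and fix $j$. Let $\sigma_l(x):=e^{x_l}/\sum_{h\in I^j}e^{x_h}$
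and $v:=\sigma\big((\eta^jMd^{l\to j})_{l\in I^j}\big)$. By the definition of EWA,
$w^j_{M+1}=\sigma\big((\eta^jG^{l\to j}_M)_{l\in I^j}\big)$. Since
$\sum_h|\partial_h\sigma_l|=2\sigma_l(1-\sigma_l)\le1/2$, the mean value theorem
gives
\[
|w^{l\to j}_{M+1}-v_l|\le\tfrac12\,\eta^jM\varepsilon ,
\]
which is the first error term.

It remains to compare $v$ with $w^j_\infty$. They coincide if $\tilde I^j=I^j$.
Otherwise let $r:=|\tilde I^j|$ and $b:=r^{-1}e^{-\eta^jM\gamma^j}$. For
$l\notin\tilde I^j$, keeping only the $r$ largest terms of the denominator shows
that $0\le v_l\le b$. The $r$ coordinates in $\tilde I^j$ are equal and $v$ sums to
$1$, so for $l\in\tilde I^j$,
\[
0\le\frac1r-v_l=\frac1r\sum_{h\in I^j\setminus\tilde I^j}v_h\le\Big(\frac{|I^j|}{r}-1\Big)b .
\]
In both cases $|v_l-w^{l\to j}_\infty|\le\Eewa^j(M)$, and the triangle inequality
concludes the proof. \qed

\end{document}
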